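\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{theorem}[lemma]{{\sc Theorem}}
\theoremstyle{definition}
\newtheorem{remark}{{\bf Remark}}

\newcommand{\B}{{\mathbb B}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\clf}{{\mathcal F}}
\newcommand{\clk}{{\mathcal K}}
\newcommand{\clu}{{\mathcal U}}
\newcommand{\Ind}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\bf\Large Stochastic approximation with adaptive step sizes\\[2mm]
and the Radon--Nikodym property}
\end{center}
\begin{center}
Claude\\
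Autonomous unpublished manuscript
\end{center}
\vskip 8mm

\begin{abstract}
Convergence theorems for Stochastic Approximation (SA) in a Banach space usually assume that the space is uniformly smooth or that the noise has a special form. We ask what must be assumed about the space if each step size may be computed from the earlier observations, and we give the exact answer for separable spaces.

A single step size rule that works for all contractive problems and all martingale difference noise, under a moment condition of any order $p>1$, exists if and only if the dual space has the Radon--Nikodym property. For independent noise, such a rule exists if and only if the space contains no copy of $\ell^1$. When either condition fails, there is a bounded noise of the corresponding kind for which no choice of step sizes works, even in hindsight. If the law of the observation depends continuously on the current point, the first rule works in every separable Banach space, including $C[0,1]$ and $L^1[0,1]$.
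\end{abstract}

\section{Introduction}

Suppose that a function $G$ has a unique zero $x^*$ and that each evaluation of $G$ carries a random error. The method of Robbins and Monro \cite{RM} looks for $x^*$ by the recursion
\[
X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+Z_{n+1}\bigr),
\]
where $Z_{n+1}$ is the error and the step sizes satisfy
\begin{equation}\label{RM}
\textstyle\sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty .
\end{equation}
In $\R^d$, if $x\mapsto x-G(x)$ is a contraction and the errors are martingale differences with bounded conditional variance, then $X_n\to x^*$ almost surely. See \cite{Nguyen} for errors having only a moment of order $p>1$.

In a Banach space $\B$ the geometry matters. For $G(x)=x$ and $\alpha_n=1/(n+1)$, the assertion is the strong law of large numbers. This law holds for all bounded independent centred sequences exactly when $\B$ does not contain the spaces $\ell^1_m$ uniformly (Beck \cite{Beck}). It holds for all bounded martingale difference sequences exactly when $\B$ has an equivalent uniformly smooth norm (Pisier \cite{Pisier75}).

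The known results on SA reflect these restrictions. Karandikar and Rao \cite{KR} prove almost sure convergence for general dependent noise in $p$-uniformly smooth spaces. Outside that class they treat i.i.d.\ Gaussian noise, independent martingale paths in $C([0,1],\R^d)$, and noise in $L^1([0,1],\R^d)$ satisfying an $L^2$ condition after truncation. They point out that the last two spaces lack the Radon--Nikodym property. Linear problems were studied earlier by Walk and Zsid\'o \cite{WZ}. Finite sample bounds have been obtained by Mou et al.\ \cite{Mou} for Lipschitz observations, in terms of the complexity of the dual ball, and by Diakonikolas \cite{Dia} in quadratically smoothable spaces.

In \cite{KR} the step sizes are constants, and the standard counterexamples to the law of large numbers use the fact that the weights are known in advance. Step sizes computed from the data go back to Kesten \cite{Kesten}, who used them to gain speed. We ask whether they can also replace geometric assumptions: {\em in which Banach spaces is there one step size rule that makes SA converge, whatever the function $G$ and the law of the noise?} For separable $\B$, and under the moment conditions of Section 2, the answer is as follows.

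\begin{center}
\begin{tabular}{l|l}
Class of problems & A rule exists\\ \hline
martingale difference noise & iff $\B^*$ has the Radon--Nikodym property\\
independent noise & iff $\B$ contains no copy of $\ell^1$\\
law of the observation continuous in $x$ & always
\end{tabular}
\end{center}

Thus the Radon--Nikodym property does decide the matter, but it is the dual that must have it. The first line covers all separable reflexive spaces, the space $c_0$, and the compact operators on $\ell^2$ with the operator norm. In the last two, and in some reflexive spaces, every sequence of step sizes fixed in advance fails for some bounded independent noise (Remark \ref{fixed}). We have not found the question or these characterizations in the literature.

Several ingredients come from elsewhere. The condition on $G$, the growth condition in terms of the running maximum, and the division of the proof into a deterministic and a probabilistic part follow \cite{KR}. Smoothed norms are used as Lyapunov functions for contractive SA in \cite{CMSS}, and adjusting a step according to an observed Taylor remainder is familiar in optimization \cite{Nesterov}. Our counterexample for martingale noise is a simple form of a construction of Stegall \cite{Stegall}. For independent noise we prove an online version of Pt\'ak's lemma \cite{Ptak}; see \cite{AMT} for related averaging methods for a sequence given in advance. A different game, which characterizes the Radon--Nikodym property of $\B$ itself, appears in \cite{DM}. The passage from finite to infinite obstructions has a parallel in the theory of universal learning \cite{BHMHY}.

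\section{Notations and Main Results}

Throughout, $\B$ is a real separable Banach space with dual $\B^*$. Recall that $\B^*$ has the Radon--Nikodym property if and only if it is separable \cite{Stegall}. We write $\eps_1,\eps_2,\ldots$ for independent symmetric random signs.

As in \cite{KR}, we consider Borel functions $G:\B\to\B$ for which there are $x^*\in\B$, $\theta\ge1$ and $0<\rho<1$ such that
\begin{equation}\label{G}
\nrm{\theta^{-1}G(x)-(x-x^*)}\le\rho\nrm{x-x^*}\qquad\forall x\in\B .
\end{equation}
This includes $G(x)=x-F(x)$ with $F$ a contraction. Let $\{Z_n:n\ge1\}$ be $\B$-valued and adapted to a filtration $\{\clf_n:n\ge0\}$. Starting from $X_0=x_0\in\B$, put
\begin{equation}\label{SA}
H_{n+1}=G(X_n)+Z_{n+1},\qquad X_{n+1}=X_n-\alpha_nH_{n+1},\qquad
\psi_n=1+\max_{k\le n}\nrm{X_k}.
\end{equation}
A {\em step size rule} specifies each $\alpha_n\in[0,1]$ as a Borel function of $x_0,H_1,\ldots,H_n$. So $\alpha_n$ is chosen before the observation it multiplies is made. A rule may depend on $\B$ and its norm. It has no access to $G$, $x^*$, $\theta$, $\rho$, or to any information about the law of the noise.

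Let $\nu_n$ be a regular conditional distribution of $H_{n+1}$ given $\clf_n$. We use three conditions on the noise.
\begin{enumerate}
\item[(M)] For some $p\in(1,2]$ and $C<\infty$, and all $n\ge0$,
\[
\E[Z_{n+1}\mid\clf_n]=0,\qquad \E\bigl[\nrm{Z_{n+1}}^p\mid\clf_n\bigr]\le C^p\psi_n^p .
\]
\item[(T)] Almost surely on the event that $X_n$ converges, $\{\nu_n:n\ge0\}$ is tight.
\item[(I)] The $Z_n$ are independent with mean zero, and $\sup_n\E\nrm{Z_n}^p<\infty$ for some $p\in(1,2]$.
\end{enumerate}

{\bf Examples:} Let $\{\xi_n\}$ be i.i.d.\ and let $\clf_n=\sigma(\xi_1,\ldots,\xi_n)$.
\begin{enumerate}[a)]
\item Suppose that $H_{n+1}=g(X_n,\xi_{n+1})$ and that the law of $g(x,\xi_1)$ is weakly continuous in $x$. Then (T) holds by Prokhorov's theorem. If also $\E g(x,\xi_1)=G(x)$ and $\E\nrm{g(x,\xi_1)}^p\le C^p(1+\nrm x)^p$, then (M) holds.
\item Suppose that $G$ is continuous, that $\xi_1\in L^p(\B)$ has mean zero, and that $Z_{n+1}=\lambda_n\xi_{n+1}$, where $\lambda_n$ is real, $\clf_n$-measurable and $|\lambda_n|\le C\psi_n$. Then (M) and (T) hold.
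\end{enumerate}

We now describe the main rule. In Lemma \ref{smooth} we construct convex, $1$-Lipschitz, G\^ateaux differentiable functions $\phi_i:\B\to[0,\infty)$, $i\ge1$, such that for each $y\in\B$ and $\eta>0$ there is an $i$ with
\begin{equation}\label{approx}
\bigl|\phi_i(x)-\nrm{x-y}\bigr|\le\eta\,(1+\nrm{x-y})\qquad\forall x\in\B .
\end{equation}
Fix such a sequence, with norm continuous derivatives if $\B^*$ is separable. We combine the Taylor remainders of these functions into
\begin{equation}\label{D}
D(y,x)=\sum_{i\ge1}2^{-i}\bigl(\phi_i(y)-\phi_i(x)-\ip{\phi_i'(x)}{y-x}\bigr).
\end{equation}
Let $t_n=\sum_{k<n}\alpha_k$ and
\begin{equation}\label{dn}
d_n=\min\Bigl\{\frac12,\ \frac{D(X_{n+1},X_n)}{\alpha_n}\Bigr\}.
\end{equation}
The rule is
\begin{equation}\label{rule}
\alpha_0=\frac12,\qquad
\alpha_{n+1}=\min\Bigl\{\frac1{n+3},\ \alpha_n\bigl(1+e^{-t_{n+1}}-d_n\bigr)\Bigr\}.
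\end{equation}
It shortens the step after a large remainder and otherwise lets it recover. Note that $0<\alpha_n\le1/(n+2)$.

Our first result concerns general martingale difference noise.

\begin{theorem}\label{T1}
The following are equivalent.
\begin{enumerate}[(a)]
\item $\B^*$ has the Radon--Nikodym property.
\item There is a step size rule under which $X_n\to x^*$ almost surely for every $x_0$, every $G$ satisfying \eqref{G} and every noise satisfying {\rm(M)}.
\end{enumerate}
If (a) holds, then \eqref{rule} is such a rule, and its steps satisfy \eqref{RM} almost surely. If (a) fails, there are $x_0\in\B$, $\delta>0$ and a uniformly bounded martingale difference sequence $\{Z_n\}$ such that, for $G(x)=x$ and at every sample point,
\begin{equation}\label{fail}
\nrm{X_n}\ge\delta\quad\text{for all $n$ and all choices of }\alpha_0,\ldots,\alpha_{n-1}\in[0,1].
\end{equation}
\end{theorem}

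In the situations of the two examples, the same rule needs no assumption on the space.

\begin{theorem}\label{T2}
Let $\B$ be any separable Banach space. Suppose that \eqref{G}, {\rm(M)} and {\rm(T)} hold and that the steps are given by \eqref{rule}. Then, almost surely, \eqref{RM} holds and $X_n\to x^*$.
\end{theorem}

The last result is for independent errors, whose laws may change arbitrarily with $n$.

\begin{theorem}\label{T3}
The following are equivalent.
\begin{enumerate}[(a)]
\item $\B$ has no subspace isomorphic to $\ell^1$.
\item There is a step size rule under which $X_n\to x^*$ almost surely for every $x_0$, every $G$ satisfying \eqref{G} and every noise satisfying {\rm(I)}.
\end{enumerate}
If (a) holds, the rule can be chosen so that \eqref{RM} always holds. If (a) fails, then \eqref{fail} holds for $G(x)=x$, some $x_0$, some $\delta>0$ and some uniformly bounded sequence of independent symmetric errors.
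\end{theorem}

The rule in Theorem \ref{T3} is different from \eqref{rule}. It has $\alpha_{2i}=0$, so each point is observed twice before the algorithm moves.

\begin{remark}
The James tree space \cite{James} is separable, contains no copy of $\ell^1$ and has a nonseparable dual. So Theorems \ref{T1} and \ref{T3} describe different classes of spaces.
\end{remark}

\section{The Deterministic part}

We first construct the functions $\phi_i$ and give a pathwise criterion for convergence. We then study the two mechanisms for choosing step sizes.

\begin{lemma}\label{smooth}
There is a sequence of convex, $1$-Lipschitz, G\^ateaux differentiable functions $\phi_i:\B\to[0,\infty)$ with the property \eqref{approx}. Their derivatives are norm-to-weak$^*$ continuous. If $\B^*$ is separable, the functions can be chosen with norm-to-norm continuous derivatives.
\end{lemma}

{\bf Proof:} We use the following standard facts (\cite[Chapters I and II]{DGZ}, \cite[Section 2]{Phelps}). The space $\B^*$ has an equivalent dual norm $|\cdot|$ that is strictly convex, and it can be taken locally uniformly rotund if $\B^*$ is separable. The dual norms $(\nrm f^2+s|f|^2)^{1/2}$, $s>0$, have the same property. Their predual norms are then G\^ateaux, respectively Fr\'echet, differentiable away from $0$. Finally, if a continuous convex function is everywhere G\^ateaux, respectively Fr\'echet, differentiable, its derivative is norm-to-weak$^*$, respectively norm-to-norm, continuous.

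Taking $s$ small, we get differentiable norms $\nrm\cdot_k$, $k\ge2$, with $(1-\frac1k)\nrm x\le\nrm x_k\le\nrm x$. Let $\{\phi_i\}$ enumerate the functions
\[
\phi(x)=\bigl(k^{-2}+\nrm{x-q}_k^2\bigr)^{1/2},
\]
where $k\ge2$ and $q$ runs through a countable dense set. These functions are convex, $1$-Lipschitz and differentiable everywhere, and
$|\phi(x)-\nrm{x-y}|\le\nrm{y-q}+\frac1k(1+\nrm{x-y})$. \qed

Let $J(x)=\sum_i2^{-i}\phi_i'(x)$. Then $\nrm{J(x)}\le1$, and $J$ has the same continuity properties as the $\phi_i'$. The function $D$ is jointly continuous. By convexity every term in \eqref{D} is nonnegative, and
\begin{equation}\label{Dbound}
0\le D(y,x)\le\ip{J(y)-J(x)}{y-x}\le2\nrm{y-x}.
\end{equation}

The criterion of \cite[Theorem 5]{KR} asks for convergence in $\B$ of the weighted noise series. Part (ii) below is its version for additive noise. Part (i) involves only real series.

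\begin{theorem}\label{T0}
Let $G$ satisfy \eqref{G}. Let $\alpha_n\ge0$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, and let
\[
x_{n+1}=x_n-\alpha_n(G(x_n)+z_{n+1}),\qquad \psi_n=1+\max_{k\le n}\nrm{x_k}.
\]
Then $x_n\to x^*$ under either of the following conditions:
\begin{enumerate}[(i)]
\item $\sum_nD(x_{n+1},x_n)/\psi_n<\infty$, and $\sum_n\alpha_n\ip{\phi_i'(x_n)}{z_{n+1}}/\psi_n$ converges for each $i$;
\item $\sum_n\alpha_nz_{n+1}$ converges in $\B$.
\end{enumerate}
\end{theorem}

{\bf Proof:} Put $\gamma_n=(1-\rho)\theta\alpha_n$. We begin with a fact about real sequences. If $\{c_n\}$ is bounded, $\sum_nr_n$ converges and
\begin{equation}\label{scalar}
v_{n+1}\le(1-\gamma_n)v_n+\gamma_nc_n+r_n\quad\text{for large }n,
\end{equation}
then $\limsup v_n\le\limsup c_n$. Indeed, $w_n=v_n+\sum_{k\ge n}r_k$ satisfies
\[
w_{n+1}\le(1-\gamma_n)w_n+\gamma_n\Bigl(c_n+\sum_{k\ge n}r_k\Bigr).
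\]
For $c>\limsup c_n$ this gives $(w_{n+1}-c)^+\le(1-\gamma_n)(w_n-c)^+$ for large $n$, and so $(w_n-c)^+\to0$.

Let $T(x)=x-\theta^{-1}G(x)$. Then $\nrm{T(x)-x^*}\le\rho\nrm{x-x^*}$ and
\begin{equation}\label{incr}
x_{n+1}-x_n=\theta\alpha_n(T(x_n)-x_n)-\alpha_nz_{n+1}.
\end{equation}

Assume (i). Write $\zeta_n=\nrm{x_n-x^*}$ and $a=1+\nrm{x^*}$, so that $1+\zeta_n\le a\psi_n$. Given $\eta>0$, choose $\phi=\phi_i$ satisfying \eqref{approx} with $y=x^*$. Then
\[
|\phi(x_n)-\zeta_n|\le\eta a\psi_n,\qquad
\phi(T(x_n))\le\rho\zeta_n+\eta a\psi_n\le\rho\phi(x_n)+2\eta a\psi_n .
\]
By convexity,
\[
\ip{\phi'(x_n)}{T(x_n)-x_n}\le\phi(T(x_n))-\phi(x_n)\le-(1-\rho)\phi(x_n)+2\eta a\psi_n .
\]
The Taylor remainder of $\phi$ is at most $2^iD$. Hence, by \eqref{incr},
\[
\phi(x_{n+1})\le(1-\gamma_n)\phi(x_n)+\gamma_n\frac{2\eta a}{1-\rho}\psi_n
-\alpha_n\ip{\phi'(x_n)}{z_{n+1}}+2^iD(x_{n+1},x_n).
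\]
Divide by $\psi_n$. Since $\phi\ge0$ and $\psi_{n+1}\ge\psi_n$, the sequence $v_n=\phi(x_n)/\psi_n$ satisfies \eqref{scalar} with $c_n=2\eta a/(1-\rho)$, and $\sum_nr_n$ converges by (i). Therefore
\[
\limsup_n\frac{\zeta_n}{\psi_n}\le\frac{2\eta a}{1-\rho}+\eta a .
\]
As $\eta$ is arbitrary, $\zeta_n/\psi_n\to0$. Choose $m$ with $\zeta_n\le\psi_n/2$ for $n\ge m$. For these $n$ we have $\psi_n\le\max\{\psi_m,\,a+\psi_n/2\}$. So $\{\psi_n\}$ is bounded, and $\zeta_n\to0$.

Assume (ii). Put $s_n=\sum_{k\ge n}\alpha_kz_{k+1}$ and $u_n=x_n-x^*-s_n$. By \eqref{incr},
\[
u_{n+1}=(1-\theta\alpha_n)u_n+\theta\alpha_n\bigl(T(x_n)-x^*-s_n\bigr).
\]
For large $n$ this gives $\nrm{u_{n+1}}\le(1-\gamma_n)\nrm{u_n}+2\theta\alpha_n\nrm{s_n}$. Since $s_n\to0$, the fact about \eqref{scalar} shows that $u_n\to0$, and so $x_n\to x^*$. \qed

The next lemma shows that the recursion \eqref{rule} keeps the weighted sum of the $d_n$ bounded whatever they are, and that it does not stall if they are small on average.

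\begin{lemma}\label{control}
Let $\{d_n\}$ be any sequence in $[0,\frac12]$, and define $\{\alpha_n\}$ by \eqref{rule}.
\begin{enumerate}[(i)]
\item We have $\sum_n\alpha_ne^{-st_n}\le e^s/s$ for every $s>0$, and $\sum_n\alpha_nd_ne^{t_n/2}\le9$.
\item If $\frac1n\sum_{k<n}d_k\to0$, then $\sum_n\alpha_n=\infty$.
\end{enumerate}
\end{lemma}

{\bf Proof:} (i) The first bound follows from $t_{n+1}\le t_n+1$ and
\[
\alpha_ne^{-st_{n+1}}\le\int_{t_n}^{t_{n+1}}e^{-st}\,dt .
\]
Since $\alpha_k\le1/(k+2)$, we have $t_n\le\log(n+1)$, and so $\alpha_n\le e^{-t_n}$. By \eqref{rule},
$\alpha_kd_k\le\alpha_k-\alpha_{k+1}+\alpha_ke^{-t_{k+1}}$. Summing, we get
\[
\sum_{k\ge n}\alpha_kd_k\le\alpha_n+e^{-t_n}\le2e^{-t_n}.
\]
Thus the indices $k$ with $m\le t_k<m+1$ contribute at most $2e^{-m}e^{(m+1)/2}$ to $\sum_k\alpha_kd_ke^{t_k/2}$. The sum of these bounds over the integers $m\ge0$ is less than $9$.

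(ii) Suppose that $t_\infty=\sum_n\alpha_n<\infty$. Put
\[
c=\log(1+e^{-t_\infty})>0,\qquad u_n=-\log\bigl((n+2)\alpha_n\bigr)\ge0 ,
\]
and note that $u_0=0$. If $u_{n+1}>0$, the minimum in \eqref{rule} is attained by its second term. The logarithm is $2$-Lipschitz on $[\frac12,\infty)$, so in this case
\[
u_{n+1}\le u_n-\log\bigl(1+e^{-t_\infty}-d_n\bigr)\le u_n-c+2d_n .
\]
In all cases, therefore, $u_{n+1}\le u_n+2d_n-c\,\Ind_{\{u_{n+1}>0\}}$. It follows that
\[
c\,\#\{k\le n:u_k>0\}\le2\sum_{k<n}d_k=o(n).
\]
So $\alpha_k=1/(k+2)$ outside a set of density zero. Then $\liminf_n\sum_{n<k\le2n}\alpha_k\ge\frac12$, which contradicts $t_\infty<\infty$. \qed

The remaining two lemmas are needed only for Theorem \ref{T3}. The first is a form of Pt\'ak's lemma in which each weight must be announced before one learns which integer will carry it.

\begin{lemma}\label{ptak}
Let $\clk$ be a nonempty family of finite subsets of $\N=\{1,2,\ldots\}$ that is closed in $\{0,1\}^{\N}$, and let $0<\delta<1$. There are functions $b_j=b_j(k_1,\ldots,k_{j-1})\in[0,\delta]$, $j\ge1$, such that for every strictly increasing sequence $\{k_j\}$ in $\N$ there is an $m<\infty$ with
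\[
\sum_{j\le m}b_j=1,\qquad \sum_{j\le m}b_j\Ind_F(k_j)\le\delta\quad\forall F\in\clk .
\]
\end{lemma}

{\bf Proof:} The space $\clk$ is countable and compact, so $C(\clk)$ has the separable dual $\ell^1(\clk)$. The functions $g_k(F)=\Ind_F(k)$ lie in the unit ball of $C(\clk)$. They tend to $0$ pointwise, and hence weakly.

Let $\eta=\delta/4$. Lemma \ref{smooth}, applied to $C(\clk)$, gives a function $\phi$ with norm continuous derivative such that $\phi(0)\le\eta$ and $\phi(w)\ge(1-\eta)\nrm w-\eta$ for all $w$. Put $w_0=0$ and $w_j=\sum_{l\le j}b_lg_{k_l}$, where $b_j$ is the largest $b$ in $[0,\min\{\delta,1-\sum_{l<j}b_l\}]$ such that
\begin{equation}\label{admissible}
\phi(w_{j-1}+bg_k)\le\phi(w_{j-1})+\eta b\qquad\forall k\ge j .
\end{equation}
The set of such $b$ is closed and contains $0$. So $b_j$ is well defined, and it depends only on $k_1,\ldots,k_{j-1}$.

Since $k_j\ge j$ and $\sum_jb_j\le1$, \eqref{admissible} gives $\phi(w_j)\le2\eta$. Hence, for every $j$,
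\[
\max_{F\in\clk}\sum_{l\le j}b_l\Ind_F(k_l)=\nrm{w_j}\le\frac{3\eta}{1-\eta}\le\delta .
\]
It remains to show that the total weight reaches $1$. The sequence $w_j$ converges in norm to some $w$. Choose $r\in(0,\delta)$ such that $\nrm{\phi'(v)-\phi'(w)}\le\eta/2$ whenever $\nrm{v-w}\le2r$. For large $j$ we have $\nrm{w_{j-1}-w}\le r$ and $\sup_{k\ge j}|\ip{\phi'(w)}{g_k}|\le\eta/2$. By the mean value theorem, \eqref{admissible} then holds for all $b\in[0,r]$. Thus $b_j\ge\min\{r,1-\sum_{l<j}b_l\}$ for large $j$, and the total weight equals $1$ after finitely many steps. \qed

We shall use the following theorem of Pisier \cite{Pisier78}: {\em if $\B$ contains no copy of $\ell^1$, then neither does $L^2(\B)=L^2([0,1];\B)$.} In the next lemma the signs $\eps_k$ are the Rademacher functions on $[0,1]$.

\begin{lemma}\label{weights}
Suppose that $\B$ contains no copy of $\ell^1$. Let $E_1,E_2,\ldots$ be finite dimensional subspaces of $\B$, with closed unit balls $B_1,B_2,\ldots$. There are functions $b_j=b_j(k_1,\ldots,k_{j-1})\ge0$ with the following property. For every strictly increasing sequence $\{k_j\}$, the set $\N$ splits into consecutive finite intervals $\Gamma_1,\Gamma_2,\ldots$ such that $\sum_{j\in\Gamma_r}b_j=1$, $\max_{j\in\Gamma_r}b_j\le2^{-r}$ and
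\begin{equation}\label{rad}
\Bigl\Vert\sum_{j\in\Gamma_r}b_j\eps_jy_j\Bigr\Vert_{L^2(\B)}\le2^{1-r}
\qquad\text{for all choices of }y_j\in B_{k_j}.
\end{equation}
\end{lemma}

{\bf Proof:} For $\delta>0$, consider the pairs $(F,\{y_k\})$ in $\{0,1\}^{\N}\times\prod_kB_k$ such that
\[
\Bigl\Vert\sum_{k\in F}a_k\eps_ky_k\Bigr\Vert_{L^2(\B)}\ge\delta\sum_{k\in F}|a_k|
\]
for all finitely supported real sequences $\{a_k\}$. These pairs form a closed subset of a compact space. Hence the family $\clk_\delta$ of their first coordinates is closed. It contains the empty set, and by Pisier's theorem it contains no infinite set.

Run the procedure of Lemma \ref{ptak} with $\delta=2^{-1}$ and $\clk=\clk_\delta$ until the total weight is $1$. The indices used form $\Gamma_1$. Start again on the remaining terms of $\{k_j\}$ with $\delta=2^{-2}$ to obtain $\Gamma_2$, and so on. Each $b_j$ then depends only on $k_1,\ldots,k_{j-1}$.

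To prove \eqref{rad}, let $\delta=2^{-r}$. We may replace $\eps_j$ by $\eps_{k_j}$, since the $k_j$ are distinct. Let $\Lambda$ be a functional of norm at most one on $L^2(\B)$ that norms $\sum_{j\in\Gamma_r}b_j\eps_{k_j}y_j$, and put
$\Gamma=\{j\in\Gamma_r:\Lambda(\eps_{k_j}y_j)\ge\delta\}$. By symmetry of the signs, for all real $a_j$,
\[
\Bigl\Vert\sum_{j\in\Gamma}a_j\eps_{k_j}y_j\Bigr\Vert_{L^2(\B)}
=\Bigl\Vert\sum_{j\in\Gamma}|a_j|\eps_{k_j}y_j\Bigr\Vert_{L^2(\B)}\ge\delta\sum_{j\in\Gamma}|a_j| .
\]
So $\{k_j:j\in\Gamma\}\in\clk_\delta$, and therefore $\sum_{j\in\Gamma}b_j\le\delta$. The left side of \eqref{rad} equals $\sum_{j\in\Gamma_r}b_j\Lambda(\eps_{k_j}y_j)$, which is at most $\sum_{j\in\Gamma}b_j+\delta\le2\delta$. \qed

\section{Proofs of Main Results}

We shall twice use the inequality of von Bahr and Esseen \cite{vBE}: for real martingale differences $\chi_k$ and $1\le p\le2$,
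\begin{equation}\label{vbe}
\textstyle\E\bigl|\sum_{k\le n}\chi_k\bigr|^p\le2\sum_{k\le n}\E|\chi_k|^p .
\end{equation}

{\em Proof of Theorem \ref{T1}}:\\
Assume \eqref{G} and (M), and let the steps be given by \eqref{rule}. Steps 1--3 are valid in every separable Banach space. Let
\[
S=\Bigl\{\sum_n\alpha_n<\infty\Bigr\},\qquad D_n=D(X_{n+1},X_n),\qquad R_n=\frac{\nrm{H_{n+1}}}{\psi_n}.
\]
By \eqref{G}, $\nrm{G(x)}\le2\theta\nrm{x-x^*}$. Hence $\E[R_n^p\mid\clf_n]\le K^p$, where $K=C+2\theta(1+\nrm{x^*})$.

{\em Step 1: $X_n\to x^*$ almost surely on the complement of $S$.}
We verify condition (i) of Theorem \ref{T0}. For each $i$, the variables $\alpha_n\ip{\phi_i'(X_n)}{Z_{n+1}}/\psi_n$ are real martingale differences with $p$-th absolute moments at most $C^p(n+2)^{-p}$. By \eqref{vbe} their partial sums are bounded in $L^p$, and so converge almost surely.

Next let $L_n=e^{t_n/2}\ge1$, which is $\clf_n$-measurable. We claim that
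\begin{equation}\label{split}
\frac{D_n}{\psi_n}\le4\alpha_nd_nL_n+2\alpha_nR_n\Ind_{\{R_n>L_n\}}.
\end{equation}
This is clear if $d_n=D_n/\alpha_n$. Otherwise $d_n=\frac12$, and \eqref{split} follows from the bound $D_n/\psi_n\le2\alpha_nR_n$ given by \eqref{Dbound}. Now $\E[R_n\Ind_{\{R_n>L_n\}}\mid\clf_n]\le K^pL_n^{1-p}$. So Lemma \ref{control}(i) gives
\[
\E\sum_n\frac{D_n}{\psi_n}\le36+2K^p\,\E\sum_n\alpha_ne^{-(p-1)t_n/2}<\infty .
\]
Thus Theorem \ref{T0} applies at almost every point outside $S$.

{\em Step 2: $X_n$ converges in norm almost surely on $S$.}
By Lemma \ref{control}(i), $\E\sum_n\alpha_ne^{-t_n}R_n\le Ke$. Since $t_n$ is bounded on $S$, we get $\sum_n\alpha_nR_n<\infty$ almost surely on $S$. Also
\[
\nrm{X_{n+1}-X_n}=\alpha_nR_n\psi_n,\qquad \psi_{n+1}\le\psi_n(1+\alpha_nR_n).
\]
Hence, almost surely on $S$, $\sup_n\psi_n<\infty$ and $\sum_n\nrm{X_{n+1}-X_n}<\infty$.

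{\em Step 3: a criterion for $\P(S)=0$.}
Let $f_n=J(X_{n+1})-J(X_n)$. By \eqref{dn} and \eqref{Dbound},
\begin{equation}\label{dsmall}
d_n\le\min\bigl\{\tfrac12,\ |\ip{f_n}{H_{n+1}}|\bigr\}.
\end{equation}
Let $\clu$ be the countable family of finite unions of open balls with rational radii and with centres in a fixed countable dense set. By the strong law for bounded real martingale differences, almost surely
\begin{equation}\label{freq}
\frac1n\sum_{k<n}\bigl(\Ind_{\{H_{k+1}\notin U\}}-\nu_k(U^c)\bigr)\to0\qquad\forall U\in\clu .
\end{equation}
Suppose that at almost every point of $S$, for each rational $\eta>0$, there is a $U\in\clu$ such that
\begin{equation}\label{crit}
\sup_n\nu_n(U^c)\le\eta,\qquad \limsup_n\ \sup_{h\in U}|\ip{f_n}{h}|\le2\eta .
\end{equation}
The set $U$ may depend on the sample point, because \eqref{freq} holds simultaneously for all $U\in\clu$. By \eqref{dsmall} and \eqref{freq}, $\limsup_n\frac1n\sum_{k<n}d_k\le3\eta$ for every such $\eta$. Lemma \ref{control}(ii) then gives $\sum_n\alpha_n=\infty$ almost surely on $S$, which means that $\P(S)=0$.

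{\em Step 4: (a) implies (b).}
Let $\B^*$ be separable, so that $J$ is norm continuous. By Step 2, almost surely on $S$,
\[
\nrm{f_n}\to0,\qquad \sup_n\int\nrm h\,\nu_n(dh)\le K\sup_n\psi_n<\infty .
\]
So a large enough ball $U$ satisfies \eqref{crit}. Hence $\P(S)=0$, and $X_n\to x^*$ almost surely by Step 1. As $\alpha_n\le1/(n+2)$, \eqref{RM} also holds almost surely.

{\em Step 5: the counterexample.}
Let $\B^*$ be nonseparable. Then there are $\delta\in(0,\frac12)$ and an uncountable subset $A$ of the unit ball of $\B^*$ such that $\nrm{f-g}>4\delta$ for distinct $f,g\in A$. The weak$^*$ topology of $A$ has a countable base. After removing from $A$ all basic open sets that are countable, we may assume that every nonempty relatively weak$^*$ open subset of $A$ is uncountable.

Choose $x_0\in\B$ at which some element of $A$ takes the value $1$, and let
\[
O_\emptyset=\{h\in A:|h(x_0)-1|<\delta\}.
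\]
We define vectors $v_s$ and nonempty relatively weak$^*$ open sets $O_s\subseteq O_\emptyset$, indexed by finite sequences $s$ of signs. Given $O_s$, choose distinct $f,g\in O_s$ and a unit vector $y$ with $f(y)-g(y)>4\delta$. Put
\[
c=\tfrac12\bigl(f(y)+g(y)\bigr),\qquad v_s=y-cx_0 .
\]
Since $|c|\le1$, we have $f(v_s)\ge f(y)-c-\delta>\delta$, and likewise $g(v_s)<-\delta$. So the two sets
\[
O_{(s,\pm1)}=\{h\in O_s:\pm h(v_s)>\delta\}
\]
are nonempty and relatively open, and the construction continues.

Let $Z_{n+1}=-\eps_{n+1}v_{(\eps_1,\ldots,\eps_n)}$. This is a martingale difference sequence bounded by $1+\nrm{x_0}$. For $G(x)=x$, \eqref{SA} reads $X_{n+1}=(1-\alpha_n)X_n-\alpha_nZ_{n+1}$. Whatever the steps in $[0,1]$, $X_n$ is therefore a convex combination of $x_0,-Z_1,\ldots,-Z_n$. Any $h\in O_{(\eps_1,\ldots,\eps_n)}$ exceeds $\delta$ at each of these vectors. This proves \eqref{fail}. Since $x^*=0$, (b) fails. \qed

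{\em Proof of Theorem \ref{T2}}:\\
By Steps 1--3 above, it is enough to verify \eqref{crit}. Almost surely on $S$ the sequence $X_n$ converges. Then $\{\nu_n\}$ is tight by (T), and $f_n\to0$ in the weak$^*$ topology by the continuity of $J$. Choose a compact set whose complement has $\nu_n$-measure at most $\eta$ for all $n$. Cover it by a set $U\in\clu$ made of balls of radius $\eta$. Since $f_n\to0$ at the finitely many centres and $\nrm{f_n}\le2$, \eqref{crit} follows. \qed

{\em Proof of Theorem \ref{T3}}:\\
Suppose first that (a) fails. Then there are $\delta>0$ and unit vectors $e_0,e_1,\ldots$ with $\nrm{\sum_ka_ke_k}\ge\delta\sum_k|a_k|$ for all finitely supported $\{a_k\}$. Take
\begin{equation}\label{l1}
G(x)=x,\qquad x_0=e_0,\qquad Z_n=\eps_ne_n .
\end{equation}
As before, $X_n$ is a convex combination of $x_0,-Z_1,\ldots,-Z_n$. So \eqref{fail} holds and (b) fails.

Now assume (a). Fix finite dimensional subspaces $E_1\subseteq E_2\subseteq\cdots$ with dense union, and let $b_j$ be the functions of Lemma \ref{weights}.

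{\em Step 1: the rule.}
Put $\alpha_{2i}=0$ for all $i\ge0$. Then $X_{2i+1}=X_{2i}$, and so the observed difference
\[
\Delta_i=H_{2i+2}-H_{2i+1}=Z_{2i+2}-Z_{2i+1}
\]
does not involve $G$. Split $\{0,1,2,\ldots\}$ into consecutive intervals $I_1,I_2,\ldots$ with $|I_j|=4^j$. Define
\begin{gather*}
n_i=\min\{k\ge1:\dist(\Delta_i,E_k)\le2^{-j}\}\quad(i\in I_j),\\
N_j=\max_{i\in I_j}n_i,\qquad k_j=N_1+\cdots+N_j .
\end{gather*}
The sequence $\{k_j\}$ is strictly increasing. We complete the rule by setting
\[
\alpha_{2i+1}=4^{-j}\,b_j(k_1,\ldots,k_{j-1})\qquad(i\in I_j).
\]
This uses only the observations from earlier blocks. We have $\sum_n\alpha_n=\sum_jb_j=\infty$ and $\sum_n\alpha_n^2\le\sum_j4^{-j}$, so \eqref{RM} holds.

By Theorem \ref{T0}(ii), it suffices to prove that $\sum_n\alpha_nZ_{n+1}$ converges almost surely. Choose $\sigma>0$ with $\E\nrm{Z_n}^p\le\sigma^p$ for all $n$, and let $\kappa=1-1/p$. Put
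\[
W_i=Z_{2i+2},\qquad Y_j=4^{-j}\sum_{i\in I_j}W_i,\qquad A_j=4^{-j}\sum_{i\in I_j}\nrm{W_i}.
\]
Since $\E A_j\le\sigma$, \eqref{vbe} gives
\begin{equation}\label{Aj}
\E(A_j-\sigma)^+\le\E|A_j-\E A_j|\le4\sigma\,4^{-j\kappa}.
\end{equation}
So $\{A_j\}$ is almost surely bounded. The partial sums of $\alpha_{2i+1}W_i$ within $I_j$ have norm at most $b_jA_j$, and $b_j\to0$. It is therefore enough to show that $\sum_jb_jY_j$ converges almost surely. The weights are functions of $\{N_j\}$, and we shall argue conditionally on this sequence.

{\em Step 2: conditioning on $N_j$ creates little bias.}
For $i\in I_j$, let $N_j^{(i)}$ be the maximum of $n_l$ over $l\in I_j\setminus\{i\}$. It is independent of $W_i$. The event $\{N_j^{(i)}\ne N_j\}$ says that $i$ is the only index at which the maximum $N_j$ is attained, so these events are disjoint.

For each $k$, let $h_k$ be an element of the unit ball of $\B^*$ that norms $\E[Y_j\Ind_{\{N_j=k\}}]$. By independence, $\E\ip{h_{N_j^{(i)}}}{W_i}=0$. Hence
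\begin{equation}\label{bias}
\begin{split}
\E\bigl\Vert\E[Y_j\mid N_j]\bigr\Vert
&=\E\ip{h_{N_j}}{Y_j}
=4^{-j}\sum_{i\in I_j}\E\ip{h_{N_j}-h_{N_j^{(i)}}}{W_i}\\
&\le2\cdot4^{-j}\,\E\max_{i\in I_j}\nrm{W_i}\le2\sigma\,4^{-j\kappa}.
\end{split}
\end{equation}

{\em Step 3: $Y_j$ is close to a bounded subset of $E_{N_j}$.}
Let $m_j$ be the least $k\ge1$ with $\sum_{i\in I_j}\P(n_i>k)\le2^j$. This number is not random. If $m_j>1$, independence and the minimality of $m_j$ give
\begin{equation}\label{quantile}
\P(N_j<m_j)=\prod_{i\in I_j}\bigl(1-\P(n_i>m_j-1)\bigr)\le\exp(-2^j).
\end{equation}
If $m_j=1$, this probability is zero.

The distance to $E_{m_j}$ is a seminorm, and $Z_{2i+1}$ is centred and independent of $W_i$. By the inequalities of Jensen and H\"older, for $i\in I_j$,
\[
\E\dist(W_i,E_{m_j})\le\E\dist(\Delta_i,E_{m_j})\le2^{-j}+2\sigma\,\P(n_i>m_j)^\kappa .
\]
Averaging over $I_j$ and using the concavity of $t\mapsto t^\kappa$, we get
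\begin{equation}\label{distY}
\E\dist(Y_j,E_{m_j})\le2^{-j}+2\sigma\,2^{-j\kappa}.
\end{equation}

The distance from a vector $y$ to the ball $\sigma B_{m_j}$ is at most $2\dist(y,E_{m_j})+(\nrm y-\sigma)^+$, as one sees by rescaling a nearest point of $E_{m_j}$. Let $\widetilde V_j$ be the first point nearest to $Y_j$ in a fixed finite $2^{-j}$-net of this ball, and put $V_j=\widetilde V_j\Ind_{\{N_j\ge m_j\}}$. Then $\nrm{V_j}\le\sigma$ and $V_j\in E_{N_j}\subseteq E_{k_j}$. Moreover,
\[
\nrm{Y_j-V_j}\le2\dist(Y_j,E_{m_j})+(A_j-\sigma)^++2^{-j}+\sigma\Ind_{\{N_j<m_j\}} .
\]
By \eqref{Aj}, \eqref{quantile} and \eqref{distY}, $\sum_j\E\nrm{Y_j-V_j}<\infty$. Let $U_j=V_j-\E[V_j\mid N_j]$. Together with \eqref{bias}, we obtain
\begin{equation}\label{close}
\sum_j\E\nrm{Y_j-U_j}\le\sum_j\Bigl(2\E\nrm{Y_j-V_j}+\E\bigl\Vert\E[Y_j\mid N_j]\bigr\Vert\Bigr)<\infty .
\end{equation}

{\em Step 4: convergence.}
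The pairs $(N_j,V_j)$ are independent, being functions of disjoint groups of the $Z_n$. Condition on the whole sequence $\{N_j\}$, and write $\P'$ and $\E'$ for the conditional probability and expectation. Under $\P'$, the numbers $k_j$, $b_j$ and the intervals $\Gamma_r$ of Lemma \ref{weights} are not random. The $U_j$ are independent and centred, and $U_j\in2\sigma B_{k_j}$. By symmetrization with independent signs and by \eqref{rad},
\[
\E'\Bigl\Vert\sum_{j\in\Gamma_r}b_jU_j\Bigr\Vert
\le2\,\E'\Bigl\Vert\sum_{j\in\Gamma_r}b_j\eps_jU_j\Bigr\Vert\le8\sigma\,2^{-r}.
\]
The norms of the partial sums form a submartingale, so Doob's inequality gives
\[
\P'\Bigl(\max_{m\in\Gamma_r}\Bigl\Vert\sum_{j\in\Gamma_r,\,j\le m}b_jU_j\Bigr\Vert>2^{-r/2}\Bigr)\le8\sigma\,2^{-r/2}.
\]
By the Borel--Cantelli lemma, $\sum_jb_jU_j$ converges $\P'$-almost surely, and hence $\P$-almost surely. Since $b_j\le1$, \eqref{close} shows that $\sum_jb_jY_j$ also converges almost surely. \qed

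\begin{remark}\label{fixed}
The rules in Theorems \ref{T1} and \ref{T3} cannot in general be replaced by constants $\alpha_n\in(0,1)$. The argument is the classical one from the law of large numbers. Let $\B$ contain the spaces $\ell^1_m$ almost isometrically, as do $c_0$, the compact operators on $\ell^2$, and the reflexive space $(\bigoplus_m\ell^1_m)_{\ell^2}$. Take $G(x)=x$.

If $\sum_n\alpha_n<\infty$, convergence to $0$ fails for $x_0\ne0$ even without noise. Otherwise, split time into finite intervals $[m,n)$ with $\prod_{m\le k<n}(1-\alpha_k)\le\frac12$. On each interval take $Z_{k+1}=\eps_{k+1}y_k$, where the unit vectors $y_m,\ldots,y_{n-1}$ satisfy $\nrm{\sum_ka_ky_k}\ge\frac12\sum_k|a_k|$. Then $\nrm{X_m}+\nrm{X_n}\ge\frac14$ for each interval.

A finite version of \eqref{l1} also shows that in these spaces no rule has a rate of convergence that is uniform over the noise.
\end{remark}

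\begin{remark}
Constant sequences do not suffice in Theorem \ref{T2} either. Let $\B$ contain $\ell^1$, as $C[0,1]$ and $L^1[0,1]$ do, and fix $\alpha_n\in(0,1)$ with $\sum_n\alpha_n=\infty$. In the example \eqref{l1}, the finite sets $S_n$ of possible values of $X_n$ are disjoint. Their union has no accumulation point, because a sequence of distinct points in it tends to $0$ coordinatewise while its norms stay at least $\delta$. So there is a bounded continuous $v:\B\to\B$ equal to $e_{n+1}$ on $S_n$ for every $n$. The observations $H_{n+1}=X_n+\eps_{n+1}v(X_n)$ fall under Example a), and they reproduce \eqref{l1}.
\end{remark}

\begin{remark}
Theorem 2 of \cite{KR} concerns independent errors whose paths are martingales. Independence cannot be weakened there to the corresponding conditional assumption, even with adaptive steps. In $D[0,1]$ with the supremum norm, let
\[
u_1=\tfrac12,\qquad u_{n+1}=u_n+2^{-n-1}\eps_n,\qquad Z_n=\eps_n\Ind_{[u_n,1]} .
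\]
Given the past, $t\mapsto Z_n(t)$ is a martingale that starts at $0$ and is bounded by $1$. Take $G(x)=x$ and $x_0\equiv-1$. The functional $z\mapsto z(1)-2z(u_{n+1})$ equals $1$ at each of $x_0,-Z_1,\ldots,-Z_n$. So \eqref{fail} holds with $\delta=\frac13$.
\end{remark}

\end{document}
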